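# The Traveling Deliveryman Problem: Tight Integrality Gaps for Time Dependent Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abeledo, Fukasawa, Pessoa and Uchoa solve the Traveling Deliveryman Problem by strengthening the Picard–Queyranne formulation with cuts and cycle elimination. We determine, up to constant factors, how far this approach can go on symmetric metrics with $n$ cities. The integrality gap is $\Theta(n)$ without cuts, $\Theta(\sqrt n)$ with subtour constraints, and $\Theta(\sqrt{n/\log n})$ with all the families that those authors prove or conjecture to define facets. Their rectangular admissible flow constraints make it constant. No other family of cuts is essentially more economical. For a suitable constant $\kappa$ and $\kappa\le\alpha\le n/\kappa$, the smallest family of inequalities in the same variables that guarantees gap $\alpha$ on all such metrics has $2^{\Theta(n\log\alpha/\alpha)}$ members, and admissible flow constraints attain this bound.

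## 1 Introduction

The Traveling Deliveryman Problem (TDP), or Minimum Latency Problem, asks for a tour that minimizes the sum of the arrival times. It is a special case of the Time Dependent Traveling Salesman Problem (TDTSP). Abeledo et al. [1] start from the Picard–Queyranne (PQ) formulation [14], forbid short cycles in the pricing, and add Admissible Flow Constraints (AFCs), Lifted Subtour Elimination Constraints (LSECs) and clique constraints. They end by suggesting that harder instances may need new families of cuts or better separation of known ones. We study three questions raised by that work, always for symmetric metrics.

- **How strong are the facets found in [1]?** Together they leave a gap of $\Theta(\sqrt{n/\log n})$. The classical Subtour Elimination Constraints (SECs) already give $\Theta(\sqrt n)$.
- **What do the remaining AFCs contribute?** General AFCs are reported in [1] to be usually not facet-defining. Nevertheless, those on rectangular sets reduce the gap to at most 64.
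- **Could a new family do better?** Among families of comparable size in the PQ variables, fixed independently of the distances, rectangular AFCs are optimal up to a constant factor. This remains true if all the facets above are given for free.

Table 1 makes this precise. Let $1\le r\le n$ be an integer, $\rho=n/r$ and $B_r=(3n/r)^{2r}$. The order $\gamma_i$ is attained by eliminating cycles of length at most $r$. It is also attained by adding at most $B_r$ rectangular AFCs. Our main result, Theorem 15, shows that this order cannot be improved by combining such cycle elimination with *any* $B_r$ valid inequalities.

*Table 1: Order of the integrality gap. Logarithms are binary.*

| Starting relaxation | Alone | With the best $B_r$ cuts |
|---|---|---|
| $R_1$: PQ | $n$ | $\gamma_1=\rho$ |
| $R_2$: PQ and SECs | $\sqrt n$ | $\gamma_2=\min\{\rho,\sqrt n\}$ |
| $R_3$: PQ and LSECs | $\sqrt{n/\log n}$ | $\gamma_3=\min\{\rho/\log(2\rho),\sqrt{n/\log n}\}$ |

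Formulations and cuts for the TDTSP are compared in [3, 10, 13]. Later exact algorithms [16, 5, 17] use the ng-paths of [2], and Soulignac [17] also extends the LSECs to intervals of positions. We know of no earlier determination of the gaps in Table 1. Constant gaps are known for relaxations in other variables, indexed by elapsed time [6, 15]. A worst-case comparison of cuts for the TSP is given in [7].

Our instances exploit a familiar weakness of path relaxations, cycling inside a remote cluster, which is analyzed for ng-routes in [18]. To count inequalities we use the hiding sets of Kaibel and Weltge [11]. The exchange in Lemma 11 extends their construction from two subtours to a prime number of subtours. Kolliopoulos and Moysoglou [12] used similar counting to bound the size of approximate formulations for facility location.

Section 2 gives the definitions and two rounding lemmas. Sections 3 and 4 prove the upper bounds, and Section 5 proves the matching lower bounds. Section 6 adapts the construction to ng-paths. Two verifications are left to the Appendix.

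## 2 Preliminaries

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of cities and let $0$ be the depot. The layered graph has a source $0$, a terminal $T$ that also represents the depot, and a node $(i,p)$ for each city $i$ and position $p\in\{1,\dots,n\}$. For $1\le t\le n-1$ and $i\ne j$, the *intermediate* arc $(i,j,t)$ of layer $t$ goes from $(i,t)$ to $(j,t+1)$. Layer $0$ joins the source to position 1, and layer $n$ joins position $n$ to $T$.

An *s-path* is a $0$–$T$ path that visits every city once. Let $P(n)$ be the convex hull of the incidence vectors of s-paths. An inequality is *valid* if it holds on $P(n)$.

For a flow $x$, we regard layer $t$ as a vector $x^t$ on the arcs of the complete digraph over $N\cup\{0\}$. The arcs of this digraph entering and leaving $S\subseteq N$ are $\delta^-(S)$ and $\delta^+(S)$. We write $y_p(S)$ for the flow through the nodes $(i,p)$ with $i\in S$.

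The PQ relaxation $R_1$ consists of the nonnegative unit $0$–$T$ flows with $\sum_p y_p(\{i\})=1$ for every city $i$. The relaxation $R_2$ adds the SECs
$$\sum_{t=0}^{n-1}x^t(\delta^-(S))\ge1,\qquad \emptyset\ne S\subseteq N. \tag{1}$$
The relaxation $R_3\subseteq R_2$ adds the LSECs
$$\sum_{t=0}^{n-|S|}x^t(\delta^-(S))\ge1,\qquad \sum_{t=|S|}^{n}x^t(\delta^+(S))\ge1,\qquad \emptyset\ne S\subseteq N. \tag{2}$$

Let $Q_r$ be the convex hull of the $0$–$T$ paths on which any two visits to the same city are more than $r$ positions apart. Pricing only paths without cycles of length at most $r$ amounts to imposing $x\in Q_r$.

Let $X$ be a set of nodes other than $0$ and $T$, and let $E$ be a set of arcs entering $X$. Define $C(X,E)$ as the set of arcs by which an s-path can first leave $X$ after entering it through an arc of $E$. The corresponding AFC is
$$x(E)\le x(C(X,E)).$$
It is *unitary* if $|E|=1$, and *rectangular* if $X=S\times\{1,\dots,n\}$ for some $S\subseteq N$. The cycle elimination constraints of [1] are unitary AFCs. In [1] the set $X$ is connected. This makes no difference, since the AFC of a disconnected set is a sum of AFCs of its components.

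Two arcs are *incompatible* if no s-path contains both. A *clique constraint* is $x(\mathcal I)\le1$, where $\mathcal I$ is a set of pairwise incompatible intermediate arcs. An *ATSP inequality* is an inequality on $x^0+\dots+x^n$ that holds for all directed Hamiltonian tours.

Throughout, a *metric* $d$ on $N\cup\{0\}$ is symmetric, and distinct points may be at distance zero. As in [1], the TDP cost is
$$c(x)=\sum_{t=0}^n(n-t+1)\,d\cdot x^t .$$
For an s-path, this is the sum of the arrival times, including the return to the depot. Its minimum over s-paths is $\mathrm{OPT}$.

**Definition 1** *The* gap *of a set $R\supseteq P(n)$ is the least $\gamma$ such that $\mathrm{OPT}\le\gamma\,c(x)$ for every metric and every $x\in R$.*

All constants hidden in asymptotic notation are absolute. For $k\ge0$, let $\tau_k$ be the minimum length of a tree that contains the depot and misses at most $k$ cities. This sequence is nonincreasing and vanishes for $k\ge n$. The next lemma is the doubling argument of Blum et al. [4].

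**Lemma 1** $\mathrm{OPT}\le 8\big(\tau_0+\sum_{k\ge0}\tau_k\big)$.

**Proof** First visit the cities at distance zero from the depot. Then take the distinct values $i=\lceil\log\tau_k\rceil$, for $\tau_k>0$, in increasing order. For each of them, walk around a tree of length at most $2^i$ that contains the depot and as many cities as possible.

The round with $i=\lceil\log\tau_k\rceil$ ends before time $2^{i+2}<8\tau_k$, and by then at least $n-k$ cities have been visited. The walk ends at the depot by time $8\tau_0$. Shortcutting it gives the result. ∎

Given a nonnegative vector $w$ on the complete digraph, call a nonempty set $S\subseteq N$ *weak* if $w(\delta^-(S))<1$.

**Lemma 2** *If every family of disjoint weak sets contains at most $k$ cities in total, then $\tau_k\le2\,d\cdot w$.*

**Proof** Give edge $\{i,j\}$ the capacity $w_{ij}+w_{ji}$. By Gomory and Hu [9], there is a tree on $N\cup\{0\}$ such that, for any two vertices, some edge on the tree path between them induces a minimum cut separating them. Root this tree at $0$ and mark the edges whose cuts have capacity less than 1.

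The vertex sets below the topmost marked edges are disjoint and weak, so they contain at most $k$ cities. Call all other vertices terminals. A cut separating two terminals separates one of them from $0$, and so has capacity at least 1. Under this condition, the terminals can be connected by a tree whose length is at most twice the cost of the capacity vector [8]. ∎

## 3 Window Constraints

An s-path cannot spend more than $|S|$ consecutive positions in a set $S$. So if it is in $S$ at position $p$, it entered $S$ in one of the preceding $|S|$ layers.

**Definition 2** *The* window constraints *of a nonempty set $S\subseteq N$ are*
$$y_p(S)\le\sum_{t=p-|S|}^{p-1}x^t(\delta^-(S)),\qquad |S|<p\le n. \tag{3}$$
*Let $W_r$ be the set of unit flows that satisfy (3) for all $S$ with $|S|\le r$.*

The cases $p=|S|+1$ and $p=n$ are equivalent to the two LSECs of $N\setminus S$. Thus (3) extends the LSECs to intervals of positions, an idea also pursued in [17].

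**Lemma 3** *On unit flows, each window constraint is implied by a rectangular AFC. Moreover, $Q_r\subseteq W_r$, and $W_r$ is defined by at most $B_r$ window constraints.*

**Proof** Take $X=S\times\{1,\dots,n\}$, and let $E$ consist of the arcs entering $X$ in layers up to $p-|S|-1$. All arcs of $C(X,E)$ lie in layers up to $p-1$. Hence the AFC implies
$$\sum_{t<p-|S|}x^t(\delta^-(S))\le\sum_{t<p}x^t(\delta^+(S)).$$
This is (3), because $y_p(S)=\sum_{t<p}\big(x^t(\delta^-(S))-x^t(\delta^+(S))\big)$.

A path that spends $|S|+1$ consecutive positions in $S$ has two visits to a city at most $|S|$ positions apart. So $Q_r\subseteq W_r$. Finally, the number of constraints is at most $n\sum_{s\le r}\binom ns\le n(3n/r)^r\le B_r$. ∎

In this section and the next, fix a metric and a point $x\in R_1$. Put $z_k=x^0+\dots+x^{n-k}$ for $0\le k\le n$, and $z_k=0$ for $k>n$. Let
$$L_k=d\cdot z_k,\qquad \Lambda=c(x)=\sum_{k=0}^nL_k,\qquad \bar z=z_1+\dots+z_n.$$
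The sequence $L_k$ is nonincreasing, so $kL_k\le\Lambda$. Also $d\cdot\bar z\le\Lambda$. Summing the inequalities $y_p(S)\le z_{n-p+1}(\delta^-(S))$ over $p$ gives the usual single-commodity flow bound
$$\bar z(\delta^-(S))\ge|S|. \tag{4}$$

**Lemma 4** *Let $x\in W_r$ and $1\le k\le n$. Disjoint sets $S$ with $|S|\le r$ and $z_k(\delta^-(S))<1/2$ contain at most $2k-2$ cities in total.*

**Proof** By flow conservation, (3) also holds for $p\le|S|$ if negative layers are omitted. Sum it over $p\le n-k+1$. Each layer occurs at most $|S|$ times, so
$$\sum_{p\le n-k+1}y_p(S)\le|S|\,z_k(\delta^-(S))<|S|/2 .$$
Hence $S$ receives flow more than $|S|/2$ in the last $k-1$ positions. Those positions carry a total flow of $k-1$. ∎

**Theorem 5** *The gap of $R_1\cap W_r$ is $O(\gamma_1)$. The gap of $R_1\cap W_n$, and hence that of PQ with all rectangular AFCs, is at most 64.*

**Proof** For $1\le k\le n$, take $w=2z_k+\bar z/r$. By (4), a weak set has fewer than $r$ cities. Lemmas 2 and 4 give
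$$\tau_{2k-2}\le4L_k+2\Lambda/r. \tag{5}$$
Thus $\sum_{k\ge0}\tau_k\le2\sum_{k=1}^n\tau_{2k-2}\le(8+4\rho)\Lambda$, and Lemma 1 applies.

If $r=n$, we can take $w=2z_k$ and obtain $\tau_{2k-2}\le4L_k$. Then $\tau_0+\sum_{k\ge0}\tau_k\le4L_0+8\sum_{k\ge1}L_k\le8\Lambda$. ∎

## 4 Subtour and Lifted Subtour Elimination Constraints

The SECs limit the number of disjoint weak sets, while (4) limits their sizes.

**Lemma 6** *Let $x\in R_2$ and $1\le k\le n$. A family of disjoint nonempty sets with $z_k(\delta^-(S))<1/2$ has at most $2k-2$ members.*

**Proof** By (1), each member is entered by flow more than $1/2$ in layers $n-k+1,\dots,n-1$. These layers carry a total flow of $k-1$. ∎

**Theorem 7** *The gap of $R_2\cap W_r$ is $O(\gamma_2)$.*

**Proof** For $0\le k<n$, let $j=1+\lfloor\sqrt{k/2}\rfloor$ and $w=2z_j+\bar z/j$. A family of disjoint weak sets has at most $2j-2$ members, each with at most $j-1$ cities. Since $2(j-1)^2\le k$, Lemma 2 gives
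$$\tau_k\le4L_j+2\Lambda/j\le6\Lambda/j. \tag{6}$$
Summing over $k$ and using Lemma 1, we get $\mathrm{OPT}=O(\sqrt n\,\Lambda)$. The bound $O(\rho)$ is Theorem 5. ∎

The LSECs allow us to replace $\bar z$ by a vector that is cheaper by a logarithmic factor.

**Lemma 8** *Let $x\in R_3$ and let $a,\ell$ be positive integers. There are a positive integer $h\le2^{\ell-1}$ and a vector $\hat z\ge0$ with $d\cdot\hat z\le2\Lambda/(a\ell)$ that have the following property. Any $h$ or fewer disjoint sets with $\hat z(\delta^-(S))<1$ contain fewer than $ah$ cities in total.*

**Proof** By monotonicity, $aL_a\le L_1+\dots+L_a$, and for $i\ge1$,
$$2^{i-1}aL_{2^ia}\le\sum_{2^{i-1}a<k\le2^ia}L_k .$$
Therefore $\sum_{i=0}^{\ell-1}2^iaL_{2^ia}\le2\Lambda$. Choose $h=2^i$ from the smallest term of this sum, and set $\hat z=h\,z_{ah}$. Then $d\cdot\hat z\le2\Lambda/(a\ell)$.

The union $U$ of at most $h$ sets as in the statement satisfies $z_{ah}(\delta^-(U))<1$. If $|U|\ge ah$, then $z_{|U|}\le z_{ah}$, so the first inequality of (2) fails for $U$. Hence $|U|<ah$. ∎

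**Theorem 9** *The gap of $R_3\cap W_r$ is $O(\gamma_3)$.*

**Proof** We bound $\sum_k\tau_k$ in two ways and apply Lemma 1.

For $16\le k<n$, choose $j=2^\ell$ with $\frac12\sqrt{k\log k}<j\le\sqrt{k\log k}$. Then $2j\le k$, so $a=\lfloor k/(2j)\rfloor$ is at least $k/(4j)$. Take $h$ and $\hat z$ from Lemma 8, and let $w=2z_j+\hat z$.

By Lemma 6, a family of disjoint weak sets has fewer than $2j$ members. Since $h$ divides $2j$, we can split the family into at most $2j/h$ groups of at most $h$ sets. So it contains at most $2ja\le k$ cities, and
$$\tau_k\le\frac{4\Lambda}{j}+\frac{4\Lambda}{a\ell}=O\Big(\frac{\Lambda}{\sqrt{k\log k}}\Big).$$
Using (6) for $k<16$, we obtain $\sum_k\tau_k=O(\Lambda\sqrt{n/\log n})$.

Next, for $r\le k\le n$, apply Lemma 8 with $a=r$ and $\ell=1+\lfloor\log(k/r)\rfloor$, so that $rh\le k$. Let $w=2z_k+\hat z$, and consider a family of disjoint weak sets.

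By Lemma 4, the members of size at most $r$ contain at most $2k-2$ cities. There are fewer than $h$ larger members, because $h$ of them would contain more than $rh$ cities. By Lemma 8, the larger members then contain fewer than $rh\le k$ cities. Hence
$$\tau_{3k-3}\le4L_k+4\Lambda/(r\ell).$$
Each value of $\ell$ arises from at most $2^{\ell-1}r$ values of $k$. Using (5) for $k<r$, we obtain
$$\sum_{k\ge0}\tau_k\le3\sum_{k=1}^n\tau_{3k-3}=O(\Lambda)\Big(1+\sum_{1\le\ell\le\log(2\rho)}\frac{2^\ell}{\ell}\Big)=O\Big(\frac{\Lambda\rho}{\log(2\rho)}\Big).\qquad∎$$

By Lemma 3, Theorems 5, 7 and 9 also hold with $Q_r$ in place of $W_r$. Every unit flow lies in $Q_1$, so the case $r=1$ bounds the gaps of $R_1$, $R_2$ and $R_3$ themselves.

## 5 Arbitrary Valid Inequalities

We now construct many instances, each with a cheap fractional point, such that no valid inequality cuts off two of the points.

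Let $M\ge3$ be a prime and $m\ge100$ an integer, with $\nu=mM$ between $n/4$ and $n/2$. Identify $\nu$ of the cities with
$$D=\{1,\dots,m\}\times\mathbb Z_M .$$
The sets $\{a\}\times\mathbb Z_M$ are the *rows*. The other cities form the set $H$ of *relays*.

There are $M^{m-1}$ vectors $g\in\mathbb Z_M^m$ with $g_1=0$. Each of them partitions $D$ into $M$ *clusters*
$$\{(a,b+g_a):1\le a\le m\},\qquad b\in\mathbb Z_M .$$
Define the metric $d^g$ to be 0 within each cluster, 0 within $H\cup\{0\}$, and 1 otherwise. In any tour, the cities of the $j$-th cluster to be entered have arrival times at least $j$. Thus
$$\mathrm{OPT}\ge mM(M+1)/2\ge nM/8. \tag{7}$$

A *layout* reserves $\nu$ positions, called *slots*, for the cities of $D$. We number the slots backwards, from $\nu$ for the earliest to 1 for the latest. A *run* is a maximal block of consecutive positions that are slots. Its *start* is the number of its earliest slot. Put
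$$s_1=\nu,\qquad s_2=\nu-1,\qquad s_b=\lfloor\nu/(b-1)\rfloor+2M-b\quad(3\le b\le M),$$
so that $s_1>s_2>\dots>s_M>M$. For the relaxation $R_i$ we use the set of starts $\Sigma_i$, where
$$\Sigma_1=\{\nu\},\qquad\Sigma_2=\{\nu\}\cup\{1,\dots,M\},\qquad\Sigma_3=\{s_1,\dots,s_M\}\cup\{1,\dots,M\}.$$

Fix $i$. In the *standard layout*, each run is followed by one relay position, and all other relay positions come before the first run. Since $|\Sigma_i|\le2M\le n/100$, positions $1$, $2$ and $n$ are relay positions. Let $N_p=D$ if position $p$ is a slot, and $N_p=H$ otherwise.

For a doubly stochastic matrix $u$ on $D$ with zero diagonal, define a vector $\Phi(u)$ as follows. Each arc between a relay and $0$ or $T$ carries $1/|H|$. An arc $(v,v',t)$ with $v\in N_t$ and $v'\in N_{t+1}$ carries

- $u_{vv'}/\nu$, if both cities are in $D$;
- $1/(\nu|H|)$, if exactly one is in $D$;
- $1/(|H|(|H|-1))$, if both are relays.

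All other arcs carry 0. The flow through a node $(v,p)$ with $v\in N_p$ is $1/|N_p|$, so $\Phi(u)\in R_1$. The map $\Phi$ is affine.

If $u$ is the matrix of a permutation $\sigma$, then $\Phi(u)$ is the expected incidence vector of the following random path. Choose $v\in D$ uniformly, and fill the slots, from earliest to latest, with $v,\sigma(v),\sigma^2(v),\dots$. Independently, fill the other positions with a uniformly random ordering of $H$. If $\sigma$ is a single cycle, this is always an s-path, so $\Phi(u)\in P(n)$.

Let $\bar u$ have all off-diagonal entries equal to $1/(\nu-1)$. It is the average of the $\nu$-cycles on $D$, so $\Phi(\bar u)\in P(n)$.

For an $m$-cycle $\pi$ on $\{1,\dots,m\}$, define
$$\sigma_{g,\pi}(a,b)=\big(\pi(a),\,b+g_{\pi(a)}-g_a\big).$$
The cycles of this permutation are the clusters of $g$. Let $u^g$ be the average of its matrix over all $\pi$. This matrix has entry $1/(m-1)$ for distinct cities in a common cluster, and 0 elsewhere. Our fractional point is
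$$x^g=(1-q)\,\Phi(u^g)+q\,\Phi(\bar u),$$
where $q=0$ for $i=1$, and $q=25/m^2+50/n<1$ for $i=2,3$.

**Lemma 10** *We have $x^g\in R_1\cap Q_{m-1}$. For $i=1,2,3$, its cost under $d^g$ is respectively $O(n)$, $O(n+M^2)$ and $O(n\log M+M^2)$.*

**Proof** On the random path of $\sigma_{g,\pi}$, successive visits to a city are $m$ slots apart. This gives the first claim.

That path pays only for entering and leaving runs. At most $2s$ positions lie at or after the beginning of a run with start $s$, so each of its two paid arcs costs at most $2s+1$. Hence $c(\Phi(u^g))\le6\sum_{s\in\Sigma_i}s$, which has the stated order.

Finally, $c(\Phi(\bar u))\le n^2$, and $qn^2\le400M^2+50n$ for $i=2,3$. ∎

**Definition 3** *An inequality is* $r$-local *if there is a set of at most $r$ cities such that its coefficients are invariant under every permutation of $N$ that fixes each of those cities.*

**Lemma 11** *A valid inequality is violated by at most one of the points $x^g$. If it is $r$-local with $r\le m-2$, it is violated by none.*

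**Proof** Let $g\ne g'$. We show that $(x^g+x^{g'})/2\in P(n)$, which proves the first claim.

Fix $\pi$. Since $g_1=g'_1$, the vector $g'-g$ is not constant. As $\pi$ is a single cycle, there is a row $a$ with
$$\eta=(g'_{\pi(a)}-g'_a)-(g_{\pi(a)}-g_a)\ne0 .$$
Exchange the restrictions of $\sigma_{g,\pi}$ and $\sigma_{g',\pi}$ to row $a$. This produces two permutations whose matrices have the same sum as before.

Both new permutations move through the rows according to $\pi$. Their $m$-th powers shift every row by $\eta$ and by $-\eta$, respectively. Since $M$ is prime, both are single cycles on $D$. Averaging over $\pi$ shows that $(u^g+u^{g'})/2$ is a convex combination of $\nu$-cycles. As $\Phi$ is affine, the midpoint lies in $P(n)$.

For an $r$-local inequality, some row $a\ne1$ contains none of the distinguished cities. Shifting that row by 1 preserves the inequality and maps $x^g$ to a point $x^{g'}$ with $g'\ne g$. So if $x^g$ violated the inequality, two of the points would. ∎

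It remains to check the known families of cuts.

**Lemma 12** *For $i=2,3$, the point $x^g$ satisfies all ATSP inequalities. In particular, $x^g\in R_2$.*

**Proof** It suffices to consider $\Phi(u^g)$. Let $k=|\Sigma_i|$, so that $M\le k\le\nu$. The sum of the layers of $\Phi(u^g)$ is supported on six classes of arcs and is constant on each class. The totals are:

- 1 from the depot to $H$, and 1 from $H$ to the depot;
- $k$ from $H$ to $D$, and $k$ from $D$ to $H$;
- $|H|-k-1$ within $H$, and $\nu-k$ within clusters.

Split the clusters into $k$ nonempty pieces altogether. Consider a tour that visits $|H|-k$ relays and then the pieces, each followed by one relay. It has the same six totals. The permutations of $N$ that preserve $H$ and the partition into clusters act transitively on each class. Averaging the tour over them therefore gives the required vector. ∎

We state the next lemma for general layouts, as it is needed again in Section 6.

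**Lemma 13** *Take any layout whose set of starts is $\Sigma_3$, and any fixed assignment of $N\setminus D$ to the other positions. Let $\sigma$ be a permutation of $D$ with $M$ cycles of length $m$. Fill the slots with $v,\sigma(v),\dots$, where $v\in D$ is uniform. Then the expected incidence vector lies in $R_3$. Consequently, $x^g\in R_3$ for $i=3$.*

**Proof** Every city is visited once in expectation, so the vector lies in $R_1$. Let $\emptyset\ne S\subseteq N$ and $s=|S\cap D|$.

The first inequality of (2) counts entries into $S$ at positions up to $p^*=n-|S|+1$. It holds if a city of $S\setminus D$ occupies such a position. Otherwise all cities of $S\setminus D$ lie in the last $|S|-1$ positions, which then contain at most $s-1$ slots. In particular $s\ge1$, and the slots numbered $\nu,\dots,s$ lie at positions up to $p^*$.

Consider one of these slots. If it begins a run, its predecessor is outside $S$, and the flow entering $S$ there is $s/\nu$. If not, that flow is
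$$|\{v\in D\setminus S:\sigma(v)\in S\}|/\nu .$$

Suppose $S\cap D$ is not a union of cycles of $\sigma$. Then both expressions are at least $1/\nu$. Slot $\nu$ begins a run, so the total is at least $s/\nu+(\nu-s)/\nu=1$.

Suppose instead that $S\cap D$ is a union of $j$ cycles. Then $s=jm$, and each start that is at least $jm$ contributes $j/M$. We claim that $s_b\ge jm$ for every $b\le\lceil M/j\rceil$. This is clear for $b=1$. For $b=2$ we have $j<M$, so $jm\le\nu-1$. For $b\ge3$ we have $b-1<M/j$, so $jm\le\lfloor\nu/(b-1)\rfloor\le s_b$. The total is again at least 1.

For the second inequality of (2), reverse the order of the positions in this argument. The only step that changes is the last one. We now need at least $M/j$ runs to end in the slots numbered $1,\dots,\nu-jm+1$. Each of the slots $1,\dots,M$ ends a run, so their number is at least
$$\min\{M,(M-j)m+1\}\ge M-j+1\ge M/j .$$

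Finally, $x^g$ is a convex combination of vectors of this kind and a point of $P(n)$. ∎

The following lemma is proved in the Appendix. Its second part is the reason for the term $q\,\Phi(\bar u)$.

**Lemma 14** *The point $x^g$ satisfies all clique constraints. For $i=2,3$, it also satisfies all unitary AFCs.*

We can now prove the main result.

**Theorem 15** *Let $1\le r\le n$ and $i\in\{1,2,3\}$. Let $\mathcal F$ be any family of at most $B_r$ valid inequalities. Strengthen $R_i\cap Q_r$ by*

1. *the inequalities of $\mathcal F$;*
2. *all valid $r$-local inequalities and all clique constraints;*
3. *if $i\ge2$, all ATSP inequalities and all unitary AFCs.*

*The resulting relaxation has gap $\Theta(\gamma_i)$. The lower bound holds already for metrics with values in $\{0,1\}$.*

**Proof** The upper bounds are Theorems 5, 7 and 9. For the lower bounds, let $\mu$ be $\rho$, $\min\{\rho,\sqrt n\}$ or $\min\{\rho,\sqrt{n\log n}\}$, for $i=1,2,3$ respectively. If $\mu<10^6$, then $\gamma_i=O(1)$ and the claim holds because every gap is at least 1.

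Otherwise, use Bertrand's postulate to choose a prime $M$ with $\mu/2000\le M\le\mu/1000$. Let $m=\lfloor n/(2M)\rfloor$. Then $m\ge500r$, $m-1\ge n/(4M)$ and $n/4\le mM\le n/2$.

The function $\ln\xi/\xi$ decreases for $\xi\ge3$. Since $M\le\rho/1000$ and $\rho\ge10^6$,
$$(m-1)\ln M\ge\frac n4\cdot\frac{\ln(\rho/1000)}{\rho/1000}\ge125\,r\ln\rho>2r\ln(3\rho)=\ln B_r .$$
So there are more than $B_r$ vectors $g$. By Lemma 11, some $x^g$ satisfies all of $\mathcal F$. By Lemmas 10–14, it satisfies all the other constraints too.

Now compare (7) with Lemma 10. For $i=1,2$ the cost of $x^g$ is $O(n)$, so the gap is $\Omega(M)=\Omega(\gamma_i)$. For $i=3$ the gap is $\Omega(\min\{M/\log M,\;n/M\})$. Here $n/M\ge\sqrt{n/\log n}$, and $M/\log M=\Omega(\mu/\log\mu)=\Omega(\gamma_3)$. ∎

Taking $r$ constant shows that polynomially many inequalities improve none of the three gaps by more than a constant factor. The theorem also determines how many inequalities are needed for a prescribed gap.

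**Corollary 16** *There is a constant $\kappa$ for which the following holds. The minimum number of valid inequalities that must be added to $R_i$ to obtain gap at most $\alpha$ is*

- *$2^{\Theta(n\log\alpha/\alpha)}$ for $i=1$ and $\kappa\le\alpha\le n/\kappa$;*
- *$2^{\Theta(n\log\alpha/\alpha)}$ for $i=2$ and $\kappa\le\alpha\le\sqrt n/\kappa$;*
- *$2^{\Theta(n/\alpha)}$ for $i=3$ and $\kappa\le\alpha\le\sqrt{n/\log n}\,/\kappa$.*

*In each case, rectangular AFCs attain the bound.*

**Proof** Let $\beta=\alpha$ for $i=1,2$, and $\beta=\alpha\log\alpha$ for $i=3$. Fix a small constant $\varepsilon>0$, and then take $\kappa$ large. In the stated ranges, there are integers $r\in[1,n]$ with $\rho\in[\varepsilon\beta/2,\varepsilon\beta]$ and with $\rho\in[\beta/\varepsilon,2\beta/\varepsilon]$.

For the first choice, $\gamma_i\le\varepsilon\alpha$. So at most $B_r$ rectangular AFCs give gap at most $\alpha$. For the second choice, $\gamma_i\ge\alpha/(2\varepsilon)$. So by Theorem 15, no $B_r$ valid inequalities give gap at most $\alpha$. In both cases, $\log B_r=2n\log(3\rho)/\rho=\Theta(n\log\beta/\beta)$. ∎

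Zero distances are not essential, since a small constant can be added to all distances between distinct points. The construction also gives a polynomial gap in the Euclidean plane. Place the clusters and $H\cup\{0\}$ on distinct points of a unit grid of side $O(\sqrt M)$. Then (7) still holds, and the cost of $x^g$ grows by a factor $O(\sqrt M)$. For $i=3$ and fixed $r$, the ratio is $\Omega(n^{1/4}/\log^{3/4}n)$.

## 6 Pricing with ng-Paths

In the ng-path relaxation [2], each city has a *memory set* of cities. A path may return to a city $v$ only after visiting a city whose memory set omits $v$. Roberti and Mingozzi [16] adapt these sets to the instance. Our construction gives a lower bound for every such choice with bounded sets.

**Theorem 17** *Let $1\le\Delta\le n$ be an integer and $\theta=n/\Delta$. There is a metric with the following property. For every choice of memory sets of size at most $\Delta$, some convex combination $x\in R_3$ of ng-paths satisfies $\mathrm{OPT}/c(x)=\Omega\big(\sqrt{\theta/\log(2\theta)}\big)$.*

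**Proof** Let $\mu=\sqrt{\theta\log\theta}\le\theta$. As before, we may assume $\mu\ge10^6$. Choose $M$ and $m$ from $\mu$ as in Theorem 15, so that $m\ge500\Delta$. Form $M$ clusters of $m+2\Delta$ cities each, and let all other cities be relays. Use the same 0–1 distances as before. Then (7) holds.

Fix the memory sets. By counting, fewer than $2\Delta$ cities of a cluster are remembered by more than half of its members. Set aside exactly $2\Delta$ cities of each cluster, including all of these. Let $D$ consist of the remaining cluster cities, and let $\sigma$ cycle through the $m$ remaining cities of each cluster.

On the first $n-2\Delta M$ positions, use the standard layout for $\Sigma_3$ with a fixed order of the relays. There are enough relays because $\Delta M\le n/1000$. Visit the cities set aside at the end, cluster by cluster. Lemma 13 gives a point $x\in R_3$.

Between two visits to $v\in D$, the random path visits $m-1$ other cities of the same cluster. At most $m/2+\Delta<m-1$ of them remember $v$. So the path is always an ng-path.

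A run with start $s$ costs at most $2(2s+1+2\Delta M)$. The final part costs at most $(M+1)(2\Delta M+1)$. Hence $c(x)=O(n\log M+\Delta M^2)=O(n\log\theta)$, and (7) completes the proof. ∎

We do not claim that Theorem 17 is tight, and it does not cover the arc-based memories of [5, 17]. Likewise, Theorem 15 concerns the size of a family of cuts that must serve all metrics. It does not bound the time needed to separate such a family, or the number of its members that one instance needs.

Within these limits, the results favor the second of the two directions suggested in [1]. The rectangular AFCs already give a constant gap, and every family that does so has exponential size. A better worst-case order must therefore come from separating a large family well.

## Appendix

### Proof of Lemma 14

Write $x=x^g$. We have $n\ge6m\ge600$. Two facts follow from the definition of $\Phi$:

- the flow through each node $(v,p)$ is at most $4/n$;
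- each intermediate arc carries at most a fraction $1/(m-1)$ of the flow through its tail.

**Clique constraints.** Let $\mathcal I$ be a set of pairwise incompatible intermediate arcs. By Lemma 10, $x$ is a convex combination of paths on which any four consecutive cities are distinct. On such a path, two arcs whose layers differ by at most 2 are compatible.

*Case 1: $\mathcal I$ lies within three consecutive layers.* Each of these paths uses at most one arc of $\mathcal I$, so $x(\mathcal I)\le1$.

*Case 2: all arcs of $\mathcal I$ involve a common city $v$.* Each path uses at most one arc of $\mathcal I$ per visit to $v$. So $x(\mathcal I)\le\sum_py_p(\{v\})=1$.

*Case 3: neither of the above holds.* Choose $e,f\in\mathcal I$ whose layers differ by at least 3. Incompatible arcs share a city or a position, and no arc shares a position with both $e$ and $f$. Hence every arc of $\mathcal I$ involves one of the at most four cities of $e$ and $f$.

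For each such city $v$, choose an arc $e_v\in\mathcal I$ that does not involve $v$. An arc of $\mathcal I$ that involves $v$ shares a city or a position with $e_v$. The arcs between two given cities carry at most $2/(m-1)$ over all layers, so the arcs of the first kind carry at most $4/(m-1)$. The arcs of the second kind lie in three layers and carry at most $24/n$. Therefore
$$x(\mathcal I)\le\frac{16}{m-1}+\frac{96}{n}<1 .$$

**Unitary AFCs.** Let $i\ge2$, and let $e$ be an arc of layer $t\le n-1$ with $x_e>0$. Say that $e$ goes from $v$ to $v'$, where $v$ is the depot if $t=0$. We construct a random s-path through $e$ such that
$$x_e\Pr[f\text{ is used}]\le x_f\quad\text{for every arc }f\text{ in a layer after }t. \tag{8}$$
This suffices. For any set $X$ entered by $e$, the path always uses an arc of $C(X,\{e\})$. Summing (8) over these arcs gives the AFC.

If $t\le n-2$, choose the city $v''\ne v$ at position $t+2$ with probability $x^{t+1}_{v'v''}/Y$, where
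$$Y=\sum_{k\ne v}x^{t+1}_{v'k}.$$
Since $x\in Q_2$, we have $x_e\le Y$. Then assign the unused cities to the remaining positions uniformly at random, subject to position $p$ receiving a city of $N_p$.

If $t\le n-2$, inequality (8) holds in layer $t+1$ because $x_e\le Y$. In layer $n$, every arc that can be used carries $1/|H|\ge x_e$.

It remains to consider an arc $f$ that can be used in one of the layers $t+2,\dots,n-1$. By the definition of $x^g$, it satisfies $x_f\ge q/n^2$.

At most three cities are placed before the uniform assignment. So a given city occupies a given remaining position with probability at most $1/(n/4-4)\le5/n$, even after conditioning on the city in one other position.

If $t\ge1$, each choice of $v''$ has probability at most $1/(m-2)$. Also $5/n\le1/(m-2)$. Hence
$$x_e\Pr[f\text{ is used}]\le\frac{4}{n(m-1)}\cdot\frac1{m-2}\cdot\frac5n\le\frac{25}{m^2n^2}\le\frac q{n^2}.$$

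If $t=0$, positions 1 and 2 are relay positions. Then $x_e=1/|H|\le2/n$, and each choice of $v''$ has probability $1/(|H|-1)\le5/n$. Hence
$$x_e\Pr[f\text{ is used}]\le\frac2n\cdot\frac{25}{n^2}\le\frac q{n^2}.$$

This proves (8). ∎
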